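\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Yg}{\mathscr{Y}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\bphi}{\boldsymbol{\phi}}

\title{\bf Which moments determine a graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask for which index sets $D$ the moments $\int x^af(x)^b\,dx$, $(a,b)\in D$, determine a measurable function $f$, and for which sets $f$ can be recovered by convex optimization. Henrion and Lasserre treated the linear measurements $b=1$. We prove that on small boxes of the open positive orthant the two questions have the same answer, for every $D$ and in every dimension. Either a sequence of linear programs (LP) on measures recovers every function at a geometric rate, or on every box there are uncountably many functions with the same moments. A linear approximation constant, which obeys a zero-one law, decides between the two cases. For large classes of index sets in one variable, the criterion becomes the M\"untz condition for a single power of $f$. In two variables a new phenomenon occurs. We give an explicit set $D$, lying on an algebraic surface, for which one LP recovers every function on every box, although $D$ does not determine general measures and its moments of finitely many powers of $f$ never suffice.
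\end{abstract}

\maketitle

\section{Inverse problem: from index sets to graphs}

In the moment-SOS approach, a function $f:X\to Y$, with $X\subset\R^n$ and $Y\subset\R$, is represented by the measure $\mu_f=\delta_{f(x)}(dy)\lambda(dx)$ carried by its graph. Here $\lambda$ is the uniform probability measure on $X$. The moments of $\mu_f$ are
\begin{equation}\label{mom}
\int_X x^a f(x)^b\,d\lambda(x),\qquad (a,b)\in\N^n\times\N .
\end{equation}
The reconstruction methods of \cite{marx,bhv,kmwm} start from complete moment matrices. Henrion and Lasserre \cite{hl} formulated the problem of recovering $f$ when \eqref{mom} is known only on an index set $D$, and solved it for $D=\{b\le1\}$. They showed that $\mu_f$ is the unique solution of an LP on measures, and that a hierarchy of semidefinite programs supplies the missing moments. They interpret this as sparse recovery, a graph being a thin subset of $X\times Y$.

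That interpretation raises a question which, to our knowledge, has not been studied: \emph{which index sets can replace $\{b\le1\}$?} Three situations are understood.
\begin{itemize}
\item If a \emph{row} $\{a:(a,b)\in D\}$, $b\ge1$, satisfies a M\"untz condition, then $f^b$ is determined and the argument of \cite{hl} applies to it.
\item If $D$ determines all measures, then the graph structure is not needed. Describing such sets is the multivariate M\"untz problem; see \cite{kh,berndtsson,kroo}.
\item If $D$ is finite, then any measure with marginal $\lambda$ has the same moments as a graph \cite{dww}, and uniqueness fails. See \cite{hkw} for the convex geometry of finitely many moment constraints, and \cite{gkrs} for a related result on finitely many projections.
\end{itemize}
For a general set $D$, two properties have to be distinguished.

\subsection*{Identifiability}
The moments indexed by $D$ should separate functions. This is the injectivity of a nonlinear map, and it makes no reference to an algorithm.

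\subsection*{Convex recovery}
A convex program should single out $\mu_f$ among all measures with the given moments, which need not be carried by graphs. This is a priori a stronger requirement.

\subsection*{Contribution}
I. We prove that the two properties are locally equivalent, for all $D$ and all $n$, and we characterize them (Theorem \ref{th-main}). They hold exactly when the available monomials approximate the linear measurements $x^{i\xi}y$ better than the zero polynomial does, uniformly in the frequency $\xi$. In that case iterated LPs recover every measurable $f$ at a geometric rate. Otherwise uniqueness fails on every box (Theorem \ref{th-flex}).

II. Each LP can be replaced by one semidefinite program, whose order does not depend on $f$ (Theorem \ref{th-sdp}).

III. For $n=1$ we make the criterion explicit for several classes of sets, including all product sets and all subsets of algebraic curves. There a M\"untz row is necessary (Corollary \ref{cor}). For $n=2$ we exhibit a set that falls under none of the three situations above, and for which a single LP succeeds on every box (Theorem \ref{th-exotic}).

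The word ``locally'' cannot be removed from I, since identifiability can depend on the size of the box (Theorem \ref{th-size}).

Several techniques are borrowed. The perturbation of Plancherel's identity in the proof of Theorem \ref{th-stab} is in the spirit of Duffin and Schaeffer \cite{ds}. Theorem \ref{th-flex} uses the Baire category form of convex integration, as in \cite{dls}. The products of sinc functions in the proof of Theorem \ref{th-planes} are a classical tool of M\"untz theory \cite{lk}.

\section{Problem statement}

A \emph{box} is a set $B=X\times Y=\prod_{j=1}^{n+1}[\alpha_j,\beta_j]$ with $0<\alpha_j<\beta_j$. We also write $Y=[y_0,y_1]$ and $|Y|=y_1-y_0$. The \emph{width} of $B$ is
\[w(B):=\max_j\log(\beta_j/\alpha_j).\]
Functions $f:X\to Y$ are measurable, and are identified if they agree almost everywhere. The norm of $L^2(\lambda)$ is denoted by $\|\cdot\|$.

Let $\Yg(B)$ be the set of Young measures on $B$, that is, of probability measures $\phi=\phi_x(dy)\lambda(dx)$ with marginal $\lambda$. It is compact and metrizable in the weak-star topology. For $d=(a,b)$ let $\phi_d:=\int x^ay^b\,d\phi$. Moments with $b=0$ are those of $\lambda$, so an \emph{index set} is a nonempty set $D\subset\N^n\times\{1,2,\ldots\}$. We say that $D$ \emph{determines functions on $B$} if distinct functions $X\to Y$ have distinct $D$-moments.

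\begin{problem}{\bf Admissible index sets.}
Characterize the sets $D$ that determine functions on some box. For each of them, recover $f$ from its $D$-moments by convex optimization.
\end{problem}

If $D$ determines functions on no box, then it also fails on any domain containing a box, such as $[0,1]^n\times[0,\gamma]$. Indeed, two functions with equal moments can be extended by a common value.

\subsection*{Further notations}
For $\phi\in\Yg(B)$ and real $g\in L^2(\lambda)$ let
\[m_\phi(x):=\int_Y y\,\phi_x(dy),\qquad Q_g(\phi):=\int_B(y-g(x))^2\,d\phi .\]
Since $|Q_g^{1/2}-Q_h^{1/2}|\le\|g-h\|$ and continuous functions are dense in $L^2(\lambda)$, each $Q_g$ is continuous on $\Yg(B)$.

Let $W_D$ be the complex span of the monomials $x^ay^{b-1}$, $(a,b)\in D$. With $x^{i\xi}:=\exp(i\sum_j\xi_j\log x_j)$, define
\begin{equation}\label{kappa}
\kappa_D(B):=\sup_{\xi\in\R^n}\ \inf_{q\in W_D}\ \max_{B}\,|x^{i\xi}-q(x,y)| .
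\end{equation}
Elements of $W_D$ are the $y$-derivatives of the available test functions, and $x^{i\xi}$ is the $y$-derivative of the linear measurement $x^{i\xi}y$. In the setting of \cite{hl} one has $\kappa_D=0$. The choice $q=0$ shows that $\kappa_D\le1$ in all cases. We call $D$ \emph{rigid} if $\kappa_D(B)<1$ for some box, and \emph{flexible} otherwise.

\subsection*{A preliminary result}
Any improvement on the trivial bound $\kappa_D\le 1$ becomes a strong one on small boxes.

\begin{theorem}\label{th-stab}
Let $D$ be rigid. There are $C,w_0>0$ such that on every box with $w(B)\le w_0$ one has $\kappa_D(B)\le Cw(B)$ and
\begin{equation}\label{stab}
\|m_\phi-m_\psi\|\le C\,w(B)\left(Q_g(\phi)^{1/2}+Q_g(\psi)^{1/2}\right)
\end{equation}
for all $g\in L^2(\lambda)$ and all $\phi,\psi\in\Yg(B)$ with the same $D$-moments.
\end{theorem}

Proofs that do not follow their statements are collected in Section \ref{proofs}.

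\section{A sequence of LPs on measures}

Given the $D$-moments of $f$ and a guess $g\in L^2(\lambda)$, consider the LP
\begin{equation}\label{lp}
\min_{\phi\in\Yg(B)}\ Q_g(\phi)\quad\text{s.t.}\quad\phi_d=(\mu_f)_d,\quad d\in D .
\end{equation}
The minimum is attained, by compactness. For a flexible set, neither \eqref{lp} nor any other method can recover all functions.

\begin{theorem}\label{th-flex}
Let $D$ be flexible, let $B$ be any box, and let $\phi\in\Yg(B)$ have a continuous and strictly positive density. Then every weak-star neighborhood of $\phi$ contains uncountably many graph measures $\mu_f$ with the same $D$-moments as $\phi$.
\end{theorem}

Theorems \ref{th-stab} and \ref{th-flex} combine to give the main result.

\begin{theorem}\label{th-main}
For every $n\ge1$ and every index set $D$, the following are equivalent.
\begin{itemize}
\item[(i)] $D$ determines functions on some box.
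\item[(ii)] $\kappa_D(B)<1$ for some box $B$.
\item[(iii)] There is $C$ such that $\kappa_D(B)\le Cw(B)$ for all boxes $B$.
\item[(iv)] There are $C,w_0>0$ such that, whenever $w(B)\le w_0$, $f:X\to Y$ and $g\in L^2(\lambda)$, every optimal solution $\phi$ of \eqref{lp} satisfies
\[\|m_\phi-f\|\le C\,w(B)\,\|g-f\| .\]
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{th-flex} gives (i)$\Rightarrow$(ii). Theorem \ref{th-stab} and $\kappa_D\le1$ give (ii)$\Rightarrow$(iii), and the converse is clear.

Assume (ii). As $\mu_f$ is feasible for \eqref{lp}, an optimal $\phi$ satisfies $Q_g(\phi)\le Q_g(\mu_f)=\|g-f\|^2$. Hence \eqref{stab} with $\psi=\mu_f$ gives (iv).

Assume (iv), and take a box with $w(B)\le w_0$ and $Cw(B)<1$. If $f,g:X\to Y$ have the same $D$-moments, then $\mu_g$ is optimal for \eqref{lp}, with value zero. So $\|g-f\|\le Cw(B)\|g-f\|$, and $g=f$.
\end{proof}

Statement (iv) is an algorithm. Suppose that $w(B)\le w_0$ and $Cw(B)\le1/2$. Start from any $f_0$, let $\phi^k$ solve \eqref{lp} with $g=f_k$, and put $f_{k+1}:=m_{\phi^k}$. Then
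\[\|f_k-f\|\le2^{-k}\|f_0-f\|,\qquad Q_f(\phi^k)^{1/2}\le2\|f_k-f\| .\]
Thus every moment of $\phi^k$ converges geometrically to that of $\mu_f$. No regularity of $f$ is required, and the approximants in \eqref{kappa} need not be known.

\begin{remark}
Inequality \eqref{stab} plays the role of the null space property in compressed sensing \cite{cdd}, and the iteration resembles reweighted $\ell_1$ minimization \cite{cwb}. For sparse vectors, injectivity of the measurements is strictly weaker than the null space property required for $\ell_1$ recovery. For graphs, injectivity on one box implies \eqref{stab} on all small boxes.
\end{remark}

\section{Recovery by semidefinite programming}

Write $p=(x,y)$ and $\sigma_j(p):=(p_j-\alpha_j)(\beta_j-p_j)$. For a real sequence $\bphi=(\phi_d)_{|d|\le2r}$ let $L_{\bphi}$ be the linear functional $p^d\mapsto\phi_d$. Let $\M_r(\bphi)$ and $\M_{r-1}(\sigma_j\bphi)$ be the moment and localizing matrices. For a polynomial $g(x)$ of degree at most $r$, the relaxation of \eqref{lp} of order $r\ge1$ is
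\begin{equation}\label{sdp}
\begin{array}{rl}
\displaystyle\min_{\bphi}&L_{\bphi}((y-g)^2)\\
\text{s.t.}&\M_r(\bphi)\succeq0,\quad\M_{r-1}(\sigma_j\bphi)\succeq0,\quad j=1,\ldots,n+1,\\
&\phi_d=(\mu_f)_d,\quad d\in D\cup(\N^n\times\{0\}),\ |d|\le2r .
\end{array}
\end{equation}
Put $f_0:=0$. Given $f_k$, solve \eqref{sdp} with $g=f_k$ and an order $r_k\ge k+1$. Let $f_{k+1}$ be the polynomial of degree at most $k+1$ such that
\begin{equation}\label{update}
\int_X x^af_{k+1}\,d\lambda=\phi_{a,1},\qquad|a|\le k+1 .
\end{equation}
Denote by $\Pi_k$ the orthogonal projection of $L^2(\lambda)$ onto the polynomials of degree at most $k$.

\begin{theorem}\label{th-sdp}
Let $D$ be rigid, and let $B$ be so small that \eqref{stab} holds with $Cw(B)\le1/4$. There are orders $r_k$, depending only on $D$ and $B$, such that for every $f:X\to Y$
\[\|f_{k+1}-f\|\le\tfrac12\|f_k-f\|+\|f-\Pi_{k+1}f\|+2^{-k}.\]
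In particular $f_k\to f$ in $L^2(\lambda)$. If $\|f-\Pi_kf\|=O(k^{-s})$ for some $s>0$, then $\|f_k-f\|=O(k^{-s})$.
\end{theorem}

The orders $r_k$ come from a compactness argument, and we do not bound them.

\section{Application to a nonlinear M\"untz problem}

When $D$ is a single row, identifiability is a linear question about $f^b$, namely the M\"untz problem in $n$ variables. So an explicit description of all rigid sets would have to contain a solution of that problem. The criterion can nevertheless be evaluated for large classes. Call a hyperplane of $\R^{n+1}$ \emph{horizontal} if it has the form $\{b=\text{const}\}$.

\begin{theorem}\label{th-planes}
Let $D$ be covered by countably many affine hyperplanes $H_j$ with
\begin{equation}\label{cover}
\sum_j\frac1{1+\operatorname{dist}(0,H_j)}<\infty .
\end{equation}
{\rm(a)} If no $H_j$ is horizontal, then $D$ is flexible.

\noindent{\rm(b)} If $n=1$, then $D$ is rigid if and only if
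\begin{equation}\label{muntz}
\sum_{a:\,(a,b)\in D}\frac1{1+a}=\infty\quad\text{for some }b\ge1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $n=1$, and let $D$ be a product set or a subset of an algebraic curve. If \eqref{muntz} holds, then $D$ determines functions on every box. Otherwise it determines functions on no box.
\end{corollary}

\begin{proof}
Under \eqref{muntz}, M\"untz's theorem shows that $f^b$ is determined. Suppose that \eqref{muntz} fails. A product set is then covered by vertical lines satisfying \eqref{cover}. An irreducible curve of degree at least two has $O(N^{1/2+\varepsilon})$ integer points in $[0,N]^2$, by \cite{bp}. Hence $\sum1/|d|<\infty$ over the points $d\in D$ on such a curve, and we cover each of them by the line $a+b=|d|$. Components of degree one add finitely many lines. Now apply Theorems \ref{th-planes}(b) and \ref{th-main}.
\end{proof}

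For instance, let $D$ consist of the pairs $(a,b)$ such that $a$ is a square, or $b=a$, or $b=2a$. It has infinitely many moments of every power of $f$, and $\sum_{d\in D}1/|d|=\infty$. By Theorem \ref{th-planes}(a) it is flexible.

\section{Examples}

\subsection{Recovery without linear measurements}
In two variables, an index set on an algebraic surface can succeed although all its rows are very sparse. Let $n=2$ and $D^*:=D'\cup D''$, where
\[D':=\{(jl^2,\,l,\,j+1):j,l\ge1\},\qquad D'':=\{(l,\,jl^2,\,j+1):j,l\ge1\}.\]
This set has at most $4N$ elements of degree at most $N$, and none with $b=1$.

\begin{theorem}\label{th-exotic}
{\rm(a)} The sets $D'$, $D''$ and $D^*\cap\{b\le N\}$, $N\ge2$, are flexible. On every box there are two Young measures with the same $D^*$-moments whose conditional moments $x\mapsto\int y^b\phi_x(dy)$ differ for every $b\ge1$.

\noindent{\rm(b)} For every box $X\times Y$ there is $\tau\in\N$, depending only on $Y$, such that for every $f:X\to Y$ the measure $\mu_f$ is the unique optimal solution of
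\[\min_{\phi\in\Yg(B)}\ \int(x_1x_2)^\tau y^2\,d\phi\quad\text{s.t.}\quad\phi_d=(\mu_f)_d,\quad d\in D^* .\]
\end{theorem}

By (a), the linear measurements of a power of $f$ cannot be obtained from the data by linear operations. So (b) does not reduce to \cite{hl}. The theorem also shows that a union of two flexible sets can be rigid.

\subsection{The size of the box matters}
Let $n=2$ and
\[D^\circ:=\{(l-1,\,2^bl-1,\,b):l,b\ge1\}.\]

\begin{theorem}\label{th-size}
The set $D^\circ$ determines functions on $X\times[y_0,y_1]$ if $y_1<2y_0$. It does not if $y_1>2y_0$.
\end{theorem}

\section{Proofs}\label{proofs}

We use logarithmic coordinates $t=(u,v)$, so that $(x,y)=e^t$ componentwise. The space $W_D$ is invariant under dilations of the coordinates, and hence so is $\kappa_D$.

To $\phi,\psi\in\Yg(B)$ we attach the bounded function
\begin{equation}\label{chi}
\chi(x,y):=\phi_x((y,\infty))-\psi_x((y,\infty)).
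\end{equation}
By Fubini's theorem, $\int y^b\,d(\phi_x-\psi_x)=b\int_Yy^{b-1}\chi\,dy$. Thus $\int_Y\chi\,dy=m_\phi-m_\psi$. Moreover $\phi$ and $\psi$ have the same $D$-moments if and only if $\int_Bq\chi\,dx\,dy=0$ for all $q\in W_D$. We write the last condition as $\chi\perp W_D$.

\subsection*{Proof of Theorem \ref{th-stab}}
(i) \emph{Smoothing the approximants.} After dilating and shrinking the box, we have $\kappa_D([e^{-3\delta},e^{3\delta}]^{n+1})<\theta<1$ for some $\theta$ and some $\delta\in(0,1]$. So for each $\xi$ there is $q\in W_D$ such that $e^{-i\xi\cdot u}q(e^t)$ is within $\theta$ of $1$ for $|t|_\infty\le3\delta$.

Convolve this function with a fixed smooth probability density supported in $|t|_\infty\le\delta$. The value of the result at $t=0$ has modulus at least $1-\theta$, and we divide by it. Convolution multiplies each exponential by a constant, so we obtain
\[s_\xi(t)=e^{-i\xi\cdot u}q_\xi(e^t),\qquad q_\xi\in W_D,\qquad s_\xi(0)=1 .\]
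Each derivative of $s_\xi$ is bounded on $|t|_\infty\le2\delta$, uniformly in $\xi$.

Multiply $s_\xi$ by a fixed smooth cutoff that equals $1$ on $|t|_\infty\le\delta$ and is supported in $|t|_\infty\le2\delta$. Expand the product in a Fourier series on $[-\pi,\pi]^{n+1}$. Its coefficients satisfy $\sum_kc_k(\xi)=1$ and $|c_k(\xi)|\le A_k$, where $A_k$ is independent of $\xi$ and $A:=\sum_k|k|_1A_k<\infty$. Therefore
\begin{equation}\label{expand}
x^{i\xi}-q_\xi(x,y)=x^{i\xi}\sum_{k\in\Z^{n+1}}c_k(\xi)\,(1-e^{ik\cdot t}),\qquad|t|_\infty\le\delta .
\end{equation}
Let $w:=w(B)\le w_0:=2\delta$, and dilate $B$ so that $|t|_\infty\le w/2$ on $B$. Then $|1-e^{ik\cdot t}|\le|k|_1w/2$ on $B$, and \eqref{expand} gives $\kappa_D(B)\le Aw/2$.

(ii) \emph{Summing over frequencies.} We claim that every bounded $\chi\perp W_D$ on $B$ satisfies
\begin{equation}\label{nsp}
\Big\|\int_Y\chi\,dy\Big\|\le\frac{e^{n\delta}Aw}2\,\Big\|\int_Y|\chi|\,dy\Big\| .
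\end{equation}
This statement is invariant under dilations, so we keep the normalization of (i). Put
\[m:=\int_Y\chi\,dy,\qquad m_k:=\int_Y(1-e^{ik\cdot t})\chi\,dy,\qquad\widehat h(\xi):=\int_Xx^{i\xi}h\,dx .\]
Integrating \eqref{expand} against $\chi$ gives $|\widehat m(\xi)|\le\sum_kA_k|\widehat m_k(\xi)|$ for all $\xi$. Plancherel's identity in the variable $u$ reads
\[\int_{\R^n}|\widehat h|^2\,d\xi=(2\pi)^n\int_X|h|^2\,x_1\cdots x_n\,dx ,\]
and the weight lies between $e^{-n\delta}$ and $e^{n\delta}$. By Minkowski's inequality, $\|m\|\le e^{n\delta}\sum_kA_k\|m_k\|$. Since $|m_k|\le\frac12|k|_1w\int_Y|\chi|\,dy$, we obtain \eqref{nsp}.

(iii) Apply \eqref{nsp} to the function \eqref{chi}. For every real $c$,
\[\int_\R\big|\phi_x((y,\infty))-1_{\{y<c\}}\big|\,dy=\int|y-c|\,\phi_x(dy).\]
Taking $c=g(x)$ gives $\int_Y|\chi|\,dy\le\int|y-g(x)|\,(\phi_x+\psi_x)(dy)$. The Cauchy--Schwarz inequality now yields \eqref{stab}. $\Box$

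\subsection*{Proof of Theorem \ref{th-flex}}
(i) \emph{Oscillations that $D$ does not see.} Let $\chi$ be smooth with compact support in the interior of $B$. We construct smooth complex functions $\chi_k$, compactly supported in the interior of $B$, and frequencies $\xi_k$ such that
\begin{equation}\label{waves}
\chi_k\to\chi\ \text{ in }C^1,\qquad|\xi_k|\to\infty,\qquad x^{-i\xi_k}\chi_k\perp W_D .
\end{equation}
Let $B_k:=[e^{-1/k},e^{1/k}]^{n+1}$. As $\kappa_D(B_k)=1$, there is $\xi_k$ such that the constant $1$ is at distance at least $1/2$ from $x^{-i\xi_k}W_D$ in $C(B_k)$. If a subsequence of $(\xi_k)$ were bounded, then for fixed $(a,b)\in D$ we would have $\max_{B_k}|x^{a-i\xi_k}y^{b-1}-1|\to0$ along it. Hence $|\xi_k|\to\infty$.

By the Hahn--Banach theorem there is a complex measure $\nu_k$ on $B_k$ that annihilates $x^{-i\xi_k}W_D$, has total variation at most $2$, and satisfies $\nu_k(B_k)=1$. With componentwise division, set
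\[\chi_k(p):=\int_{B_k}\frac{\chi(p/s)}{s_1\cdots s_{n+1}}\,d\nu_k(s).\]
For large $k$ the support of $\chi_k$ lies in the interior of $B$. The integrand tends to $\chi$ in $C^1$, uniformly for $s\in B_k$, so $\chi_k\to\chi$ in $C^1$. For $(a,b)\in D$ the function $P(p)=x^{a-i\xi_k}y^{b-1}$ is multiplicative. Hence $\int P\chi_k\,dp=\int P\,d\nu_k\cdot\int P\chi\,dp=0$, which proves \eqref{waves}.

(ii) \emph{Reducing the variance.} Let $\mathcal S$ be the set of Young measures $\rho(x,y)\,dy\,\lambda(dx)$ that have the same $D$-moments as $\phi$, with $\rho$ continuous and strictly positive on $B$. We identify such a measure with its density. On $\Yg(B)$ consider the mean conditional variance
\[E(\psi):=\int y^2\,d\psi-\|m_\psi\|^2=\inf_gQ_g(\psi).\]
It is upper semicontinuous, and it vanishes exactly on graph measures. We claim that each $\rho\in\mathcal S$ is the weak-star limit of some $\rho_k\in\mathcal S$ with
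\begin{equation}\label{gain}
\lim_kE(\rho_k)\le E(\rho)-\frac{E(\rho)^2}{18|Y|^2}.
\end{equation}
To see this, let
\[\chi^0(x,y):=\frac1{2|Y|}\int_{y_0}^y(m_\rho(x)-s)\rho(x,s)\,ds .\]
This function vanishes at $y=y_0$ and $y=y_1$, and $|\partial_y\chi^0|\le\rho/2$. Integration by parts gives
\[\int_Y\chi^0\,dy=\frac1{2|Y|}\int_Y(y-m_\rho)^2\rho\,dy,\quad\text{so}\quad\Big\|\int_Y\chi^0dy\Big\|\ge\frac{E(\rho)}{2|Y|}>0 .\]
Extend $\chi^0$ by zero, compress it slightly in $y$ towards the midpoint of $Y$, multiply it by a cutoff in $x$, and mollify. Since $\rho$ is uniformly continuous and bounded below, this produces a real smooth $\chi$, compactly supported in the interior of $B$, with
\[|\partial_y\chi|\le\tfrac34\rho,\qquad\|\Psi\|\ge\frac{E(\rho)}{3|Y|},\qquad\text{where }\Psi:=\int_Y\chi\,dy .\]
With $\chi_k,\xi_k$ as in \eqref{waves}, put
\[\rho_k:=\rho+\operatorname{Re}\big(x^{-i\xi_k}\partial_y\chi_k\big).\]
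For large $k$ this function is strictly positive. Integration by parts in $y$ and \eqref{waves} show that its marginal and its $D$-moments are those of $\rho$. Thus $\rho_k\in\mathcal S$. Moreover
\[m_{\rho_k}=m_\rho-\cos(\xi_k\cdot u)\,\Psi+o(1)\]
uniformly on $X$. By the Riemann--Lebesgue lemma, $\rho_k\to\rho$ weak-star and $\|m_{\rho_k}\|^2\to\|m_\rho\|^2+\frac12\|\Psi\|^2$. This proves \eqref{gain}.

(iii) \emph{Baire's theorem.} The closure $\mathcal K$ of $\mathcal S$ is compact, metrizable and convex. Its elements have the same $D$-moments as $\phi$. Let $U\subset\mathcal K$ be nonempty and relatively open, and let $E_U$ be the infimum of $E$ on $\mathcal S\cap U$. Applying \eqref{gain} along a minimizing sequence gives $E_U\le E_U-E_U^2/(18|Y|^2)$, so $E_U=0$.

Hence the open sets $\{E<1/k\}$ are dense in $\mathcal K$, and the graph measures form a dense $G_\delta$ subset of $\mathcal K$. The convex set $\mathcal K$ contains both $\phi$ and a graph measure, so it has no isolated point. A dense $G_\delta$ subset therefore meets every nonempty open subset of $\mathcal K$ in an uncountable set. $\Box$

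\subsection*{Proof of Theorem \ref{th-sdp}}
The polynomial $\beta_j^2-p_j^2$ is a positive combination of $\sigma_j$ and $(\beta_j-p_j)^2$. So every feasible $\bphi$ satisfies $\phi_{2d}\le\beta^{2d}$ for $|d|\le r$. As $\M_r(\bphi)\succeq0$, it follows that $|\phi_d|\le\beta^d$ for $|d|\le2r$. Thus \eqref{sdp} has an optimal solution, and the quadratic module of the $\sigma_j$ is Archimedean. By Putinar's theorem \cite{putinar}, an infinite sequence whose moment and localizing matrices are all positive semidefinite is the moment sequence of a measure on $B$.

Fix $k$ and write $\Pi=\Pi_{k+1}$. For $r\ge k+1$, let $h$ be the polynomial defined by \eqref{update} from an optimal solution of \eqref{sdp}. Then $\|h\|^2=L_{\bphi}(yh)\le y_1\|h\|$, so $\|h\|\le y_1$. It is therefore enough to find $r_k$ such that, for $r=r_k$,
\begin{equation}\label{onestep}
\|h-\Pi f\|\le\tfrac12\|g-f\|+2^{-k}
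\end{equation}
for all $f$, all $g$ of degree at most $k$ with $\|g\|\le y_1$, and all optimal solutions.

Suppose that for every $r\ge k+1$ there is a counterexample $(f^r,g^r,\bphi^r,h^r)$. Along a subsequence, $g^r\to g$, $\mu_{f^r}\to\psi\in\Yg(B)$, and $\bphi^r$ converges entrywise to the moments of some $\phi\in\Yg(B)$. The measures $\phi$ and $\psi$ have the same $D$-moments. Also $\|g^r-f^r\|^2\to Q_g(\psi)$, and optimality of $\bphi^r$ gives $Q_g(\phi)\le Q_g(\psi)$. By \eqref{stab},
\[\lim\|h^r-\Pi f^r\|=\|\Pi(m_\phi-m_\psi)\|\le\tfrac12Q_g(\psi)^{1/2}=\tfrac12\lim\|g^r-f^r\| .\]
This contradicts the failure of \eqref{onestep}. $\Box$

\subsection*{Proof of Theorem \ref{th-planes}}
Write $\Lap h(\zeta):=\int e^{\zeta\cdot t}h(t)\,dt$. Let $q\in W_D$, and let $h_1$ be integrable and supported in $\log B$. Suppose that $\Lap h_1(0)=1$, and that $\Lap h_1(d-(i\xi,1))=0$ for each $d\in D$ occurring in $q$. Integrating $1-e^{-i\xi\cdot u}q(e^t)$ against $h_1$ gives
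\begin{equation}\label{test}
\max_B|x^{i\xi}-q|\ge1/\|h_1\|_{L^1}.
\end{equation}
Fix a box $B$ and a smooth probability density $h$ with compact support in the interior of $\log B$. Write $H_j=\{d:\nu_j\cdot d=c_j\}$ with $|\nu_j|=1$, and put
\[\gamma_j:=c_j-\nu_j\cdot(i\xi,1),\qquad\Delta:=\sum_j1/|\gamma_j| .\]
We first show that $D$ is flexible if the covering and $\xi$ can be chosen to make $\Delta$ arbitrarily small.

Given $q$, choose finitely many $H_j$, $j\in J$, that contain its indices. Define $h_1$ by
\[\Lap h_1(\zeta)=\Lap h(\zeta)\prod_{j\in J}S_j(\nu_j\cdot\zeta),\qquad
S_j(z):=\Big(1-\frac{z^2}{\gamma_j^2}\Big)\Big(\frac{\sinh(2z/|\gamma_j|)}{2z/|\gamma_j|}\Big)^2 .\]
Each factor acts as a differential operator followed by two averages over a segment of half-length $2/|\gamma_j|$. So $h_1$ is supported within distance $4\Delta$ of the support of $h$. Since $S_j(0)=1$ and $S_j(\gamma_j)=0$, inequality \eqref{test} applies when $\Delta$ is small.

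For real $s$ one has $(1+s^2)\sin^22s\le4s^2$. This is clear for $|s|\ge1$, and follows from $\cos^2s\le1/(1+s^2)$ for $|s|<1$. Also $1-(\sin2s/2s)^2\le4s^2/3$. Hence on the imaginary axis $|S_j(z)|\le1$ and $|1-S_j(z)|\le3|z|^2/|\gamma_j|^2$. It follows that
\[|\Lap(h_1-h)(i\eta)|\le3\Delta^2|\eta|^2\,|\Lap h(i\eta)|,\qquad\eta\in\R^{n+1}.\]
Fourier inversion gives $\|h_1\|_{L^1}\le1+C\Delta^2$, where $C$ depends only on $h$ and $B$. By \eqref{test}, $\kappa_D(B)\ge1/(1+C\Delta^2)$. Letting $\Delta\to0$ gives $\kappa_D(B)=1$.

(a) Choose $\xi_0$ with $\nu_j\cdot(\xi_0,0)\ne0$ for all $j$, and let $\xi=R\xi_0$ with $R\to\infty$. Then $|\gamma_j|\to\infty$ for each $j$, and $|\gamma_j|\ge|c_j|-1$. By \eqref{cover} and dominated convergence, $\Delta\to0$.

(b) If \eqref{muntz} holds, then M\"untz's theorem determines $f^b$, and $D$ is rigid by Theorem \ref{th-main}. Suppose that it fails, and let $\varepsilon>0$. After finitely many horizontal lines are set aside, the remaining horizontal lines contribute less than $\varepsilon$ to $\Delta$, for every $\xi$. Replace each line set aside by the vertical lines through the points of $D$ on it. This preserves \eqref{cover}, because \eqref{muntz} fails. As in (a), the contribution of the non-horizontal lines tends to zero as $\xi\to\infty$. So $\Delta<2\varepsilon$ for large $\xi$. $\Box$

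\medskip
The last two proofs use the following consequence of the Blaschke condition.

\smallskip\noindent
(U) \emph{If $F$ is holomorphic on $\operatorname{Re}s>1$, satisfies $|F(s)|\le Ce^{C\operatorname{Re}s}$ there, and vanishes at $2,3,\ldots$, then $F=0$.}

\subsection*{Proof of Theorem \ref{th-exotic}}
(a) Let $h$ be as in the previous proof. For $D'$ take $\xi=(R,0)$, and define $h_1$ by
\[\Lap h_1(\zeta)=\Big(1+\frac{\zeta_1-\zeta_3\zeta_2^2}{iR}\Big)\Lap h(\zeta).\]
This vanishes at $d-(i\xi,1)$ for all $d\in D'$, and $h_1\to h$ in $L^1$ as $R\to\infty$. By \eqref{test}, $D'$ is flexible, and so is $D''$ by symmetry. On $D^*\cap\{b\le N\}$ one has $\sum1/|d|<\infty$, so Theorem \ref{th-planes}(a) applies with the planes $a_1+a_2+b=|d|$.

Next define a real smooth $\chi$, compactly supported in the interior of $B$, by
\[\int_Bx^zy^\omega\chi\,dx\,dy=(z_1-\omega z_2^2)(z_2-\omega z_1^2)\,\Lap h(z,\omega).\]
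Then $\chi\perp W_{D^*}$, while $\int_Yy^{b-1}\chi\,dy$ is not identically zero for any $b$. For small $\varepsilon>0$, the densities $1/|Y|\pm\varepsilon\partial_y\chi$ give the two Young measures.

(b) Let $\phi$ be feasible, and let $\chi$ be given by \eqref{chi} with $\psi=\mu_f$. The entire function
\[G(z,\omega):=\int_Bx^zy^\omega\chi\,dx\,dy\]
is bounded by $C\exp\big(C|\operatorname{Re}z|+C|\operatorname{Re}\omega|\big)$, and $G(jl^2,l,j)=0$ for $j,l\ge1$. By (U), $G(sl^2,l,s)=0$ for all $s\in\C$. That is, $G(z_1,l,z_1/l^2)=0$ for all $z_1\in\C$. Apply (U) again, to $s\mapsto G(z_1,s,z_1/s^2)$, and argue in the same way for $D''$. This gives
\begin{equation}\label{surface}
G(z,z_1/z_2^2)=G(z,z_2/z_1^2)=0\qquad\text{for }\operatorname{Re}z_1,\operatorname{Re}z_2>1 .
\end{equation}
When $z$ is large, at least one of the two values of $\omega$ in \eqref{surface} is small. We use this to control $G(z,0)$, which is the transform of $m_\phi-f$.

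For $\tau\ge2$ put $z_j=\tau(1+i\xi_j)$. The two values become $\omega_1/\tau$ and $\omega_2/\tau$, where
\[\omega_1(\xi)=\frac{1+i\xi_1}{(1+i\xi_2)^2},\qquad\omega_2(\xi)=\frac{1+i\xi_2}{(1+i\xi_1)^2}.\]
Let $\eta$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[2,\infty)$. Put $\eta_1:=\eta(|1+i\xi_1|/|1+i\xi_2|)$, $\eta_2:=1-\eta_1$, and
\[T_k:=\eta_1\omega_1^k+\eta_2\omega_2^k,\qquad k\ge1 .\]
On the support of $\eta_1$, the quantity $|1+i\xi_2|$ is comparable to $1+|\xi|$. The same holds for $|1+i\xi_1|$ on the support of $\eta_2$. By Leibniz's rule,
\[|\partial^\alpha T_k(\xi)|\le C^k(1+|\xi|)^{-1-|\alpha|},\qquad|\alpha|\le2 .\]
Split $T_k$ by a smooth dyadic partition of unity. The piece at $1+|\xi|\approx2^N$, rescaled to unit size, has $H^2(\R^2)$-norm $O(C^k2^{-N})$. The $L^1$-norm of an inverse Fourier transform on $\R^2$ is bounded by a multiple of the $H^2$-norm, and is invariant under rescaling. Summing over $N$ shows that $T_k$ is the Fourier transform of a function of $L^1$-norm at most $C_1^k$, with $C_1$ an absolute constant.

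Now let
\[M_k(x):=\int_Y(\log y)^k\chi\,dy,\qquad\|M\|_\tau:=\int_X(x_1x_2)^\tau|M|\,dx .\]
Expand both equations \eqref{surface} in powers of $\omega$, multiply them by $\eta_1$ and $\eta_2$, and add:
\[\int_Xx^zM_0\,dx=-\sum_{k\ge1}\frac{T_k(\xi)}{k!\,\tau^k}\int_Xx^zM_k\,dx .\]
Here $\int_Xx^zM_k\,dx$ is the Fourier transform, at $\tau\xi$, of the function $e^{(\tau+1)(u_1+u_2)}M_k(e^u)$, whose $L^1$-norm is $\|M_k\|_\tau$. Young's convolution inequality gives
\begin{equation}\label{young}
\|M_0\|_\tau\le\sum_{k\ge1}\frac{C_1^k}{k!\,\tau^k}\,\|M_k\|_\tau .
\end{equation}
Let $V(x):=\int(y-f(x))^2\phi_x(dy)$. The function $\chi$ has the sign of $y-f(x)$, so $\int_Y|y-f||\chi|\,dy=V/2$. Write
\[M_k=(\log f)^kM_0+\int_Y\big((\log y)^k-(\log f)^k\big)\chi\,dy .\]
This shows that $|M_k|\le C_2^k(|M_0|+V)$, with $C_2$ depending only on $Y$. By \eqref{young},
\[\|M_0\|_\tau\le(e^{C_1C_2/\tau}-1)(\|M_0\|_\tau+\|V\|_\tau).\]
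Hence $\|M_0\|_\tau\le\|V\|_\tau/(4y_1)$ once $\tau$ is large in terms of $Y$. Finally $\int y^2\phi_x(dy)-f^2=V+2fM_0$, and
\[\int_X(x_1x_2)^\tau(V+2fM_0)\,dx\ge\tfrac12\|V\|_\tau .\]
So $\phi$ has a strictly larger cost than $\mu_f$ unless $V=0$ almost everywhere, that is, unless $\phi=\mu_f$. $\Box$

\subsection*{Proof of Theorem \ref{th-size}}
For $f,g:X\to Y$ let
\[F(z,\omega):=\int_{\log X}e^{z\cdot u}\big(f(e^u)^\omega-g(e^u)^\omega\big)\,du .\]
The two functions have the same $D^\circ$-moments if and only if $F(l,2^bl,b)=0$ for all $l,b\ge1$.

Suppose that this holds and that $y_1<2y_0$. By (U) in the variable $l$, we have $F(2^{-b}z_2,z_2,b)=0$ for all $z_2\in\C$. By (U) in the variable $b$, we have $F(2^{-s}z_2,z_2,s)=0$ for all $s\in\C$. Thus, for $z_1,z_2>0$, the function $F(z,\cdot)$ vanishes on
\[\log_2(z_2/z_1)+\frac{2\pi i}{\log2}\,\Z .\]
It is the Laplace transform of a measure on an interval of length less than $\log2$. By uniqueness of Fourier series it is zero. Hence $F=0$, and $F(\cdot,1)=0$ gives $f=g$.

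Suppose now that $y_1>2y_0$, and choose $y_0\le c<c'\le y_1/2$. Let $h(u)=\max(0,\varepsilon-|u-u^0|_\infty)$ be a pyramid supported in $\log X$. Define
\[(f,g)=(c,c'),\quad(c',c),\quad(2c',2c),\quad(2c,2c')\]
on the sets where $\nabla h$ equals $(0,1)$, $(0,-1)$, $(1,0)$, $(-1,0)$ respectively. Put $f=g=c$ elsewhere. Then $f\ne g$ and
\[f^b-g^b=(c^b-c'^{\,b})(\partial_2h-2^b\partial_1h).\]
Integration by parts gives $F(z,b)=(c^b-c'^{\,b})(2^bz_1-z_2)\Lap h(z)$, which vanishes at $z=(l,2^bl)$. $\Box$

\section{Conclusion}

On small boxes there is no gap between the moment sets that determine a function and those from which convex optimization recovers it. Both are the sets that approximate the linear measurements of \cite{hl} with a uniform error less than one. In two variables this can happen although no power of the function is measured on more than two parabolas of exponents.

We have not settled the following questions.
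\begin{itemize}
\item Does a single LP suffice for every rigid set, as it does for $D^*$?
\item Can the phenomenon of Theorem \ref{th-exotic} occur for $n=1$, outside the classes of Theorem \ref{th-planes}?
\item What is the criterion for vector-valued functions, when the moments mix the components?
\end{itemize}

\end{document}
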